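# On the limits of identifying the AR(1) parameter of stationary processes with infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly stationary process solves an AR(1) equation with stationary noise for every parameter in $(0,1)$, so estimating the parameter requires information about the noise. If the variance is finite, two noise autocovariances suffice unless the process is a sinusoid. We show that the moment order two cannot be lowered, even if the joint law of any fixed number of consecutive noise terms is known. For every $n$, every $\alpha\in(0,2)$ and any two parameters sufficiently close to one, we construct a $\beta$-mixing process with $\alpha$-stable marginals whose $n$ consecutive noise terms have the same law under both parameters. Such a process also exists for an arbitrary pair of parameters if $\alpha$ is small enough, depending on $n$ and the pair. Two further results delimit these examples. Without moment assumptions, the law of two consecutive noise terms of a non-zero process is compatible with at most two parameters. For a fixed pair of parameters and a finite moment of order $p\in(0,2]$, the law of $O(p^{-2}\log(4/p))$ consecutive noise terms separates the pair, again unless the process is a sinusoid.

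## 1 Introduction

Stationary time series with infinite variance are used to describe insurance claims, asset returns and network traffic. Models for them usually have independent innovations. An alternative is offered by Voutilainen, Viitasaari and Ilmonen [11], who build on [10]. They write an arbitrary strictly stationary process as $X_t=\phi X_{t-1}+Z_t$, where $\phi\in(0,1)$ and the noise $Z$ is stationary but dependent. The representation needs no moments. Their estimator needs a finite variance, but it uses very little information about the noise. In this paper we ask whether a similar amount of information suffices under heavier tails.

In [11], one known autocovariance of $Z$ gives a quadratic equation for $\phi$, and a second one selects the root. The processes for which the selection fails were studied in [12]; their autocovariance is a cosine. For infinite variance, the parameters of ARMA models can be estimated [9], and moving average representations are unique under a tail condition [5]. Both results use independent innovations. If the *entire* laws of two candidate noises agree, one is led to stationary solutions of a difference equation on $\mathbb Z^2$. Rigidity without moments is known for stationary harmonic functions on lattices [3, 2], but those theorems require invariance on arbitrarily large boxes. We are not aware of earlier results for infinite variance when only a finite-dimensional law of a dependent noise is prescribed.

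We grant the statistician the joint law of $n$ consecutive noise terms, which is much more than is used in [11]. For every $n$ and every $p<2$, this law fails to identify $\phi$ among mixing processes with a finite $p$th moment. However, for $n\ge2$ a non-zero process never admits three candidates. Thus the first step of [11], the reduction to two values, has a moment-free counterpart, while the choice between the two values does not. We also prove that, for a fixed pair of parameters, the tails of any non-sinusoidal example must become heavier as $n$ grows.

The construction uses the Fourier criteria for embedding in $L_\alpha$ and $L_0$, due to Koldobsky [7] and to Kalton, Koldobsky, Yaskin and Yaskina [6]. The use of geometric means of norms is also taken from [6]. The new task is to meet these criteria while keeping two exact invariances.

The main results are stated in Section 2, where we also prove the bound on the number of candidates. The examples are constructed in Section 3. The appendix contains the proof of the positive result for fractional moments.

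## 2 On identifiability from finitely many noise terms

Throughout, $X=(X_t)_{t\in\mathbb Z}$ is real-valued and strictly stationary, and $Z_t^\phi=X_t-\phi X_{t-1}$.

**Definition 1.** Let $0<\phi<\psi<1$. The process $X$ is *$n$-ambiguous* for $(\phi,\psi)$ if
$$(Z_1^\phi,\dots,Z_n^\phi)\overset{\rm law}{=}(Z_1^\psi,\dots,Z_n^\psi).$$
It is a *sinusoid* for $(\phi,\psi)$ if $X_{t+1}+X_{t-1}=(\phi+\psi)X_t$ almost surely for every $t$.

The first example is essentially contained in [11, 12].

**Example 1.** Let $\mathbb EX_0^2<\infty$ and $U=X_1+X_{-1}-(\phi+\psi)X_0$. Expanding the products gives
$$\mathbb E(Z_0^\phi Z_k^\phi)-\mathbb E(Z_0^\psi Z_k^\psi)=(\psi-\phi)\,\mathbb E(UX_k).$$
If $X$ is 2-ambiguous, then $U$ is orthogonal to $X_{-1},X_0,X_1$. Hence $U=0$ and $X$ is a sinusoid. Conversely, a centered Gaussian sinusoid is $n$-ambiguous for every $n$.

**Example 2.** Let $X_t=\epsilon_t+\epsilon_{t-1}$ with IID standard Cauchy variables $\epsilon_t$. Then $Z_t^\phi=\epsilon_t+(1-\phi)\epsilon_{t-1}-\phi\epsilon_{t-2}$ is Cauchy with scale 2 for every $\phi\in(0,1)$. Thus the law of one noise term may carry no information about $\phi$.

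Our main result is proved in Section 3.

**Theorem 1.** *Let $n\ge1$. For every $\alpha\in(0,2)$ there is $\phi_0(n,\alpha)<1$, and for all $0<\phi<\psi<1$ there is $\alpha_0(n,\phi,\psi)>0$, with the following property. Let $0<\alpha<2$ and $0<\phi<\psi<1$, and assume that either*

1. *$\phi>\phi_0(n,\alpha)$, or*
2. *$\alpha<\alpha_0(n,\phi,\psi)$.*

*Then there is a strictly stationary, $\beta$-mixing Markov chain $X$ of finite order that is $n$-ambiguous for $(\phi,\psi)$. The vector $(X_0,\dots,X_n)$ is symmetric $\alpha$-stable with an everywhere positive density.*

These processes have finite moments of all orders $p<\alpha$. Since the observed process is the same under both parameters, we obtain a lower bound for estimation.

**Corollary 1.** *Let $n\ge1$ and $0<p<2$. There is a law $\mu$ on $\mathbb R^n$ such that no estimator of $\phi$ is consistent for all pairs $(X,\phi)$ in which $X$ is $\beta$-mixing, $\mathbb E|X_0|^p<\infty$, and $(Z_1^\phi,\dots,Z_n^\phi)$ has law $\mu$.*

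For $n\ge2$, Theorem 1 cannot be extended to three parameters. By Example 2, the restriction $n\ge2$ is necessary.

**Theorem 2.** *Assume that $\mathbb P(X_0\ne0)>0$. Then at most two values $\phi\in(0,1)$ give $(Z_1^\phi,Z_2^\phi)$ any prescribed law.*

*Proof.* Suppose that $\phi_1<\phi_2<\phi_3$ give the same law. Set
$$Y_{ij}=Z_2^{\phi_i}-\phi_jZ_1^{\phi_i}=X_2-(\phi_i+\phi_j)X_1+\phi_i\phi_jX_0.$$
This matrix is symmetric, its rows have the same law, and each row is monotone. The bounded metric $d(u,v)=|\arctan u-\arctan v|$ satisfies $d(u,w)=d(u,v)+d(v,w)$ exactly when $v$ lies between $u$ and $w$. Therefore
$$\begin{aligned}\mathbb Ed(Y_{12},Y_{23})&=\mathbb Ed(Y_{21},Y_{22})+\mathbb Ed(Y_{22},Y_{23})\\&=\mathbb Ed(Y_{31},Y_{32})+\mathbb Ed(Y_{12},Y_{13}).\end{aligned}$$
By symmetry and the triangle inequality, $Y_{13}$ lies between $Y_{12}$ and $Y_{23}$ almost surely. Since
$$Y_{12}-Y_{13}=(\phi_3-\phi_2)Z_1^{\phi_1},\qquad Y_{13}-Y_{23}=(\phi_2-\phi_1)Z_1^{\phi_3},$$
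we get $Z_1^{\phi_1}Z_1^{\phi_3}\ge0$.

Write $\phi_2=\theta\phi_1+(1-\theta)\phi_3$ and $A_i=|Z_1^{\phi_i}|$. Then $A_2=\theta A_1+(1-\theta)A_3$, and $\mathbb Ee^{-A_i}$ does not depend on $i$. Strict convexity gives $A_1=A_3$ almost surely. Hence $Z_1^{\phi_1}=Z_1^{\phi_3}$, that is, $X_0=0$. ∎

Nor can $\alpha$, $\phi$ and $\psi$ all be kept fixed in Theorem 1 as $n$ grows. The following result is proved in the appendix.

**Theorem 3.** *Let $0<\phi<\psi<1$. There is a constant $C=C(\phi,\psi)$ such that the following holds for all $0<p\le2$. If $\mathbb E|X_0|^p<\infty$ and $X$ is $n$-ambiguous for $(\phi,\psi)$ with $n\ge Cp^{-2}\log(4/p)$, then $X$ is a sinusoid for $(\phi,\psi)$.*

**Remark 1.** Let $n_*(p,\phi,\psi)$ be the least $n$ for which every $n$-ambiguous process with a finite $p$th moment is a sinusoid. It is finite for all $p>0$ and at most two for $p\ge2$. By Theorem 1, it tends to infinity as $\phi,\psi\to1$ for each fixed $p<2$, and as $p\to0$ for each fixed pair. We do not determine the rates of divergence.

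## 3 Construction of the examples

Let $P_n\cong\mathbb R^{n+1}$ be the space of real polynomials of degree at most $n$, and let $P_{-1}=\{0\}$. For a polynomial $a(z)=\sum_ja_jz^j$, write $X[a]=\sum_ja_jX_j$.

**Definition 2.** A *gauge* on $\mathbb R^d$ is a function $N$ that is smooth and positive off the origin and satisfies $N(ta)=|t|N(a)$. For $0\le\alpha<2$, put $\Psi=(N^\alpha-1)/\alpha$, read as $\log N$ if $\alpha=0$. We denote by $\nu_{N,\alpha}$ the restriction to $\mathbb R^d\setminus\{0\}$ of the distributional inverse Fourier transform of $-\Psi$.

The next lemma collects standard facts; compare [6] and [7, Chapter 6].

**Lemma 1.** *Let $N$ be a gauge on $\mathbb R^d$ and let $0\le\alpha<2$.*

*(a) The distribution $\nu_{N,\alpha}$ is an even continuous function, homogeneous of degree $-d-\alpha$. On the unit sphere it depends continuously, in the uniform norm, on $\alpha\in[0,2)$ and on $N\in C^\infty(S^{d-1})$.*

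*(b) Strict positivity of $\nu_{N,\alpha}$ does not depend on the linear coordinates. It holds for every Euclidean norm.*

*(c) If $\alpha>0$, the inverse Fourier transform $f$ of $e^{-N^\alpha}$ satisfies $|f(x)|\le C(1+|x|)^{-d-\alpha}$.*

*(d) If $\alpha>0$ and $\nu_{N,\alpha}>0$, then $f$ is a symmetric $\alpha$-stable density and $f(x)\ge c(1+|x|)^{-d-\alpha}$ with $c>0$.*

*Proof.* Fix $\theta\in C_c^\infty$ equal to one near the origin, and an integer $m$ with $2m>d+2$. The functions $\theta\Psi$ and $\Delta^m((1-\theta)\Psi)$ belong to $L^1$ and depend continuously on $(N,\alpha)$ in that space. Moreover, $\Psi(ta)-t^\alpha\Psi(a)$ is constant in $a$ for $t>0$. This proves (a).

Part (b) follows from a change of variables and the classical formula
$$\nu_{|\cdot|,\alpha}(x)=\frac{2^{\alpha-1}\Gamma((d+\alpha)/2)}{\pi^{d/2}\Gamma(1-\alpha/2)}\,|x|^{-d-\alpha}.$$

For (c), note that $f$ is bounded and that $u=e^{-N^\alpha}-1$ satisfies $|\partial^\gamma u(a)|\le C_\gamma|a|^{\alpha-|\gamma|}$. Given $x\neq0$, split $u$ with the cutoff $\theta(|x|a)$. The inner part has $L^1$ norm $O(|x|^{-d-\alpha})$. Applying $\Delta^m$ to the outer part gives $L^1$ norm $O(|x|^{2m-d-\alpha})$. Hence $f(x)=O(|x|^{-d-\alpha})$.

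For (d), we have
$$N(a)^\alpha=\alpha\int(1-\cos\langle a,x\rangle)\,\nu_{N,\alpha}(x)\,dx.$$
Indeed, the Fourier transform of the difference is supported at the origin. The difference is therefore an even polynomial that is homogeneous of degree $\alpha\in(0,2)$, so it vanishes. Thus $f$ is a stable density. Since $\nu_{N,\alpha}(x)\ge c|x|^{-d-\alpha}$, the density $f$ is the convolution of a probability measure with an isotropic $\alpha$-stable density. The latter is continuous, positive, and asymptotic to a positive multiple of $|x|^{-d-\alpha}$ [1]. This gives the lower bound. ∎

**Definition 3.** A gauge $N$ on $P_n$ has *type* $s=(s_1,s_2)\in\mathbb R^2$ if, for every $q\in P_{n-1}$,
$$N(zq)=e^{s_1}N(q),\qquad N((z-\phi)q)=e^{s_2}N((z-\psi)q).\tag{1}$$

**Lemma 2.** *Let $n\ge1$ and $0<\alpha<2$. If a gauge $N$ on $P_n$ has type $(0,0)$ and $\nu_{N,\alpha}>0$, then the conclusion of Theorem 1 holds.*

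*Proof.* By Lemma 1(d), there is a vector $(X_0,\dots,X_n)$ with positive density $f$ and $\mathbb Ee^{iX[a]}=e^{-N(a)^\alpha}$. By the first relation in (1), its first $n$ and last $n$ coordinates have the same law. Hence it extends to a stationary Markov chain of order $n$ with transition density $f/\int f\,dx_n$. The second relation in (1) is $n$-ambiguity.

The chain of $n$-blocks has an invariant law and a positive $n$-step transition density. By Doob's theorem [8], a chain with an invariant law and mutually equivalent $n$-step transition laws converges in total variation from every starting point. Dominated convergence now gives $\beta$-mixing. ∎

We obtain functions with the invariances (1) from resultants. Identify a polynomial $u+vz$ with $(u,v)\in\mathbb C^2$. Every non-zero $a\in P_n$ is a product $\ell_1\cdots\ell_n$ of such polynomials, some of which may be constant. For a homogeneous polynomial $G$ on $\mathbb C^2$, put
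$$\operatorname{Res}_G(a)=G(\ell_1)\cdots G(\ell_n).$$
This does not depend on the factorization. Being a resultant of binary forms, it is a polynomial in the coefficients of $a$ and $G$, homogeneous of degree $\deg G$ in $a$.

### 3.1 Parameters close to one

After a change of variable, the required invariances are close to those of a fixed Euclidean norm. A quotient of resultants then corrects the discrepancy.

*Proof of Theorem 1 in case 1.* Fix $n$ and $\alpha$, and set
$$r=\sqrt{\phi\psi},\qquad h=\sqrt{1-\phi},\qquad k=\frac{r-\phi}{h(r+\phi)}=\frac{\psi-r}{h(\psi+r)},$$
$$\kappa_1=\frac1r,\qquad \kappa_2=\frac{r+\psi}{r+\phi}=\frac{1+hk}{1-hk}.$$
All limits below are taken as $\phi\to1$ and are uniform in $\psi\in(\phi,1)$. We have $0<k=O(h)$, $\kappa_1-1=O(h^2)$ and $\kappa_2-1=O(hk)$.

Define a linear automorphism of $P_n$ by
$$(\Theta_na)(z)=(1-hz)^n\,a\Big(r\,\frac{1+hz}{1-hz}\Big).$$
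For $q\in P_{n-1}$ and $\tilde q=\Theta_{n-1}q$, it maps $q$, $zq$, $(z-\phi)q$ and $(z-\psi)q$ to
$$(1-hz)\tilde q,\qquad r(1+hz)\tilde q,\qquad h(r+\phi)(z+k)\tilde q,\qquad h(r+\psi)(z-k)\tilde q,$$
respectively. Thus $M\circ\Theta_n$ has type $(0,0)$ whenever the gauge $M$ satisfies
$$M((1+hz)q)=\kappa_1M((1-hz)q),\qquad M((z+k)q)=\kappa_2M((z-k)q)\tag{2}$$
for all $q\in P_{n-1}$.

For $j=1,\dots,n+1$, we seek a cubic $G_j(u,v)=u^3+c_1u^2v+c_2uv^2+jv^3$ with
$$G_j(1,h)=\kappa_1^3G_j(1,-h),\qquad G_j(k,1)=\kappa_2^3G_j(-k,1).$$
These conditions read
$$c_1+jh^2=\frac{\kappa_1^3-1}{h(\kappa_1^3+1)}(1+c_2h^2),\qquad c_2+k^2=\frac{\kappa_2^3-1}{k(\kappa_2^3+1)}(j+c_1k^2).$$
Both fractions are $O(h)$. Hence, for $\phi$ near one, there is a unique solution $(c_1,c_2)$, and it tends to zero. Let $\Sigma=\sum_j|\operatorname{Res}_{G_j}|^2$. Define $\Sigma'$ by the same construction with $\kappa_1$ and $\kappa_2$ replaced by one.

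Both $\Sigma$ and $\Sigma'$ are homogeneous polynomials of degree six. They converge to $\sum_j|\operatorname{Res}_{u^3+jv^3}|^2$. This limit is positive off the origin, since each of the $n$ factors of $a\ne0$ is a zero of at most one of the $n+1$ cubics. Therefore $\Sigma/\Sigma'\to1$ in $C^\infty$ on the unit sphere.

The Euclidean norm $\|a\|=(\int_{-1}^1|a(it)|^2dt)^{1/2}$ satisfies (2) with both multipliers equal to one. Consequently $M=\|\cdot\|\,(\Sigma/\Sigma')^{1/6}$ satisfies (2), and $M\to\|\cdot\|$ in $C^\infty$ on the sphere. By Lemma 1(a) and (b), $\nu_{M\circ\Theta_n,\alpha}>0$ for $\phi$ close enough to one. Lemma 2 completes the proof. ∎

### 3.2 Arbitrary parameters

Fix $0<\phi<\psi<1$. Let $\mathcal T_n$ be the set of types of gauges $N$ on $P_n$ with $\nu_{N,0}>0$. Both the type and $\nu_{N,0}$ are affine in $\log N$, so taking geometric means shows that $\mathcal T_n$ is convex.

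The set is also non-empty. On the circle $|z|=\sqrt{\phi\psi}$ we have $|z-\phi|^2/\phi=|z-\psi|^2/\psi$. Hence the $L^2$ norm $N_*$ on this circle is a Euclidean norm of type
$$s_*=\big(\tfrac12\log(\phi\psi),\ \tfrac12\log(\phi/\psi)\big).$$

We will show that $\mathcal T_n=\mathbb R^2$ for even $n$. For $\lambda\in\mathbb C\setminus\mathbb R$, put
$$D_\lambda=(z-\lambda)(z-\bar\lambda),\qquad s(\lambda)=\Big(\log|\lambda|,\ \log\frac{|\lambda-\phi|}{|\lambda-\psi|}\Big).$$
The seminorm $|a(\lambda)|$ satisfies (1) with $s=s(\lambda)$, but it vanishes on $D_\lambda P_{n-2}$. The induction hypothesis supplies a gauge on this subspace. We first extend that gauge without regard to positivity.

**Lemma 3.** *Let $n\ge2$ and let $N_0$ be a gauge of type $s(\lambda)$ on $P_{n-2}$. There is a gauge $N$ of type $s(\lambda)$ on $P_n$ with $N(D_\lambda q)=N_0(q)$ for all $q\in P_{n-2}$.*

*Proof.* We construct $\log N$ locally and then glue. For $0\le\sigma<|\operatorname{Im}\lambda|$, let $\Gamma_\sigma=\{z:|z-\lambda|=\sigma\}$. On $U_0=\{a\in P_n:a(\lambda)\ne0\}$, put $H_0(a)=\log|a(\lambda)|$.

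For $\sigma>0$, let $U_\sigma$ consist of those $a\in P_n$ that have no zero on $\Gamma_\sigma$ and at least one zero inside it. Write such an $a$ as $AB$, where $A$ is the monic real factor formed from the zeros inside $\Gamma_\sigma$ and their conjugates. By the residue formula, $A$ and $B$ depend smoothly on $a$. Let $A'$ be the quotient in the division of $A$ by $D_\lambda$, with the remainder discarded, and put
$$H_\sigma(a)=\log N_0(A'B).$$

The open cones $U_\sigma$ cover $P_n\setminus\{0\}$. Multiplying a polynomial by $z$, $z-\phi$ or $z-\psi$ changes neither its membership in $U_\sigma$ nor its factor $A$. Hence, on its domain, each $e^{H_\sigma}$ is smooth, even, homogeneous of degree one, and satisfies (1) with $s=s(\lambda)$. Moreover, $H_\sigma(D_\lambda q)=\log N_0(q)$ whenever $D_\lambda q\in U_\sigma$.

Call a smooth function $w\ge0$ on $P_n\setminus\{0\}$ a *weight* if $w(ta)=w(a)$ for $t\ne0$ and $w$ satisfies (1) with $s=0$ for $q\ne0$. It suffices to find finitely many weights $w_i$ that sum to one, each supported in some $U_{\sigma_i}$. Then $\log N=\sum_iw_iH_{\sigma_i}$ has all the required properties.

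Consider forms $G$ of degree $n+4$ that take the value one at each of $1$, $z$, $z-\phi$ and $z-\psi$. Their resultants satisfy (1) with $s=0$. A form of this degree can take arbitrary values at $n+5$ pairwise non-proportional vectors. Thus, given $a_0\ne0$, we can arrange that $\operatorname{Res}_G(a_0)\ne0$. If $\mu\notin\mathbb R$ and $a_0(\mu)\ne0$, we can also arrange that $G$ vanishes at $z-\mu$. By compactness of the sphere, a finite sum $\Sigma$ of functions $|\operatorname{Res}_G|^2$ is positive off the origin. Each $|\operatorname{Res}_G|^2/\Sigma$ is then a weight.

Now let $a_0\in U_\sigma$. For every unit vector $a$ with a zero on $\Gamma_\sigma$, one of these weights vanishes at $a$ and is positive at $a_0$. After composition with a smooth cutoff, it vanishes near $a$. The set of such $a$ is compact, so a finite product of these weights vanishes near all of them and is positive at $a_0$. Multiplying by the indicator of $U_\sigma$ gives a weight supported in $U_\sigma$ and positive at $a_0$. Finitely many weights of this kind have a positive sum, and we divide each of them by that sum. ∎

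The extension gives only a signed measure, although one with a positive marginal. The next lemma makes its negative part small by convolving with a wide kernel in the two remaining directions.

**Lemma 4.** *Let $n\geq2$. If $s(\lambda)\in\mathcal T_{n-2}$, then $s(\lambda)$ belongs to the closure of $\mathcal T_n$.*

*Proof.* Choose $N_0$ on $P_{n-2}$ of type $s(\lambda)$ with $\nu_{N_0,0}>0$. By Lemma 1(a), there is $\alpha\in(0,1)$ with $\nu_{N_0,\alpha}>0$. Let $N$ be given by Lemma 3, and put $d=n+1$.

Write $a=D_\lambda q+\ell$ with $\ell\in P_1$, and use $(q,a(\lambda))\in\mathbb R^{d-2}\times\mathbb R^2$ as coordinates on $P_n$. Denote the dual coordinates by $x=(y,u)$. Let $f$ and $f_0$ be the inverse Fourier transforms of $e^{-N^\alpha}$ and $e^{-N_0^\alpha}$. By Lemma 1(c) and (d),
$$\int f(y,u)\,du=f_0(y),\qquad\int|f(y,u)|\,du\le C(1+|y|)^{2-d-\alpha}\le C_1f_0(y).\tag{3}$$

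For $L\ge1$, let $m_L(u)=(2\pi L^2)^{-1}e^{-|u|/L}$, and let $f_L$ be the convolution of $f$ with $m_L$ in the variable $u$. Its Fourier transform is
$$\chi_L(a)=e^{-N(a)^\alpha}\big(1+L^2|a(\lambda)|^2\big)^{-3/2}.$$
With $\rho_L(x)=(L+|x|)^{-d-\alpha}$, we claim that
$$f_L\ge-C\rho_L.\tag{4}$$
Here and below, constants do not depend on $L$.

Fix $\delta>0$ with $(e^\delta-1)C_1\le1$. Split $f$ into its parts on and off the set $\{|y|\le\delta L,\ |u|\le\delta L\}$. Off this set, $|f|\le C\rho_L$. Since
$$\rho_L(y,u-u')\le\rho_L(y,u)\,(1+|u'|/L)^{d+\alpha},$$
this part contributes at most $C\rho_L$ to $f_L$ in absolute value.

The other part contributes only when $|y|\le\delta L$. For $|u'|\le\delta L$, we have $|m_L(u-u')-m_L(u)|\le(e^\delta-1)m_L(u)$. Its contribution is therefore at least
$$m_L(u)\Big(f_0(y)-(e^\delta-1)\int|f(y,u')|\,du'-\int_{|u'|>\delta L}|f(y,u')|\,du'\Big).$$
By (3) and Lemma 1(c), this is at least $-Cm_L(u)L^{2-d-\alpha}\ge-C\rho_L(x)$. This proves (4).

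Now define
$$\log N_L(a)=\int_0^\infty\big(e^{-t}-\chi_L(ta)\big)\frac{dt}t,\qquad a\ne0.$$
Locally uniformly in $a\ne0$, the bracket and its $a$-derivatives are $O(t^\alpha)$ at zero and decay rapidly at infinity. Hence $N_L$ is smooth off the origin, and it is homogeneous of degree one by Frullani's formula. Since $N(a)$ and $|a(\lambda)|$ both satisfy (1) with $s=s(\lambda)$, the gauge $N_L$ has type $s(\lambda)$.

For fixed $L$, the integral of the absolute value is $O(1+|\log|a||)$. We may thus apply Fubini's theorem with test functions supported off the origin. For $|x|=1$, this gives
$$\nu_{N_L,0}(x)=\int_0^\infty f_L(tx)\,t^{d-1}dt\ge-C\int_0^\infty\frac{t^{d-1}\,dt}{(L+t)^{d+\alpha}}=-C'L^{-\alpha}.$$
Let $0<\varepsilon<1$. Since $\nu_{N_*,0}$ is bounded below on the sphere by a positive constant, $(1-\varepsilon)\nu_{N_L,0}+\varepsilon\nu_{N_*,0}>0$ for large $L$. The gauge $N_L^{1-\varepsilon}N_*^\varepsilon$ then shows that $(1-\varepsilon)s(\lambda)+\varepsilon s_*\in\mathcal T_n$. Let $\varepsilon\to0$. ∎

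*Proof of Theorem 1 in case 2.* Condition (1) is empty on $P_0$, so $\mathcal T_0=\mathbb R^2$. Suppose that $\mathcal T_{n-2}=\mathbb R^2$. By Lemma 4, the closure of $\mathcal T_n$ contains $s(\lambda)$ for every non-real $\lambda$.

As $\lambda$ tends to $0$, $\infty$, $\phi$ and $\psi$, the point $s(\lambda)$ tends to infinity in each of the four coordinate directions, with the other coordinate bounded. Hence no closed half-plane contains the convex set $\mathcal T_n$, and $\mathcal T_n=\mathbb R^2$.

For every even $n$ we thus have a gauge of type $(0,0)$ with $\nu_{N,0}>0$. By Lemma 1(a), $\nu_{N,\alpha}>0$ for all small $\alpha>0$, and Lemma 2 applies. For odd $n$, use the process constructed for $n+1$. ∎

## Appendix: Proof of Theorem 3

The proof applies a discrete form of the subharmonicity of $|F|^p$ for holomorphic $F$. The same property underlies the complex convexity of $L_p$ [4]. Constants $c,C>0$ depend only on $(\phi,\psi)$.

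Let $D=z^2-(\phi+\psi)z+1$, and let $\lambda$ be its root in the upper half-plane. Then
$$|\lambda|=1,\qquad|\lambda-\phi|^2=|\lambda-\psi|^2=1-\phi\psi.$$
We must show that $X[D]=0$. We use the notation $X[a]$ also for complex Laurent polynomials.

Let $\eta=c_1p$, $\ell=\lceil C_2/\eta\rceil$, $K=\lceil C_3p^{-1}\log(4/p)\rceil$ and $R=K(\ell+1)$. The small constant $c_1$ and the large constants $C_2,C_3$ are specified below, with $C_3$ chosen last. We assume that $n\ge2R+2K+3$, which follows from a bound of the form stated in the theorem.

Put $Q_k=\{-k,\dots,k\}^2$. For $x=(t,m)\in Q_R$, define
$$b_x=z^t(z-\phi)^{R+m}(z-\psi)^{R-m},$$
$$W(x)=X[b_x(z-\bar\lambda)^{K+1}],\qquad W'(x)=X[b_x(z-\bar\lambda)^KD],\qquad M=\max_{Q_R}|W'|.$$
By stationarity and $n$-ambiguity, the law of $(W(x),W'(x))$ does not depend on $x$.

For $A,B\ge0$, let $g(A,B)=B^2(A+B)^{p-2}$, with $g(0,0)=0$. This function is non-increasing in $A$, increasing in $B$, and at most $B^p$. For $0\le\varepsilon\le1$ and $0\le A'\le A+\kappa B$ with $\kappa\geq0$, it satisfies
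$$g(A,\varepsilon B)\le\varepsilon^pg(A,B),\qquad g(A,B)\le(1+\kappa)^2g(A',B).\tag{5}$$
We will prove that the finite number $J=\mathbb Eg(|W(0)|,|W'(0)|)$ is zero.

**Step 1: a maximal inequality.** We have $W(t+1,m)-\lambda W(t,m)=W'(t,m)$. For $m<R$, there is $q$ with $W(t,m)=X[(z-\psi)q]$ and $W(t,m+1)=X[(z-\phi)q]$. The moduli of both differ from $\sqrt{1-\phi\psi}\,|X[q]|$ by at most
$$|X[(z-\lambda)q]|=\frac{|W'(t,m+1)-W'(t,m)|}{\psi-\phi}.$$
Hence $|W(x)|\le|W(0)|+CRM$ on $Q_R$. Apply (5) at a point where $|W'|=M$, and bound the result by the sum over $Q_R$. This gives
$$\mathbb Eg(|W(0)|,M)\le CR^4J.\tag{6}$$

**Step 2: high powers of $D$ are small.** For a polynomial $a$, put $Y_a(x)=X[b_xa]$. Let $S_1,S_2$ be the forward shifts in $t$ and $m$, and let
$$\mathcal L=S_2(S_1-\psi)-(S_1-\phi).$$
This operator is normal on $\ell^2(\mathbb Z^2)$. Wherever the terms are defined,
$$\mathcal LY_a=0,\qquad S_1(S_1-\phi)\mathcal L^*Y_a=(\phi-\psi)Y_{Da}.$$
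The second identity follows from $(z-\psi)(1-\psi z)-(z-\phi)(1-\phi z)=(\phi-\psi)D$.

We may assume that $\ell\ge10$. For $k+\ell\le R$, choose a cutoff $\chi$ that equals one on $Q_{k+3}$, vanishes off $Q_{k+\ell-3}$, and has Lipschitz constant at most $C/\ell$. Then
$$\|Y_{Da}\|_{\ell^2(Q_k)}\le C\|\mathcal L^*(\chi Y_a)\|_2=C\|\mathcal L(\chi Y_a)\|_2\le\frac C\ell\|Y_a\|_{\ell^2(Q_{k+\ell})}.\tag{7}$$

Expanding $1=\big(\frac{z-\bar\lambda}{\lambda-\bar\lambda}+\frac{z-\lambda}{\bar\lambda-\lambda}\big)^{2K-1}$ gives
$$1=u\,(z-\bar\lambda)^K+\bar u\,(z-\lambda)^K.\tag{8}$$
Here $u$ is a polynomial of degree below $K$, its coefficients have absolute sum at most $C^K$, and $\bar u$ has the conjugate coefficients. As $X$ is real, it follows that $|Y_D|\le2C^KM$ on $Q_{K\ell+1}$. Applying (7) $K$ times and taking $C_2$ large, we obtain
$$\|Y_{D^{K+1}}\|_{\ell^2(Q_1)}\le3R(C/\ell)^KM\le3R(\eta/2)^KM.\tag{9}$$

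Define
$$F(q)=\Big(\eta^{-k}X\big[b_0(z-\bar\lambda)^{K+1}(z-\lambda)^kq\big]\Big)_{k=0}^K\in\mathbb C^{K+1},$$
and put $F_j=F((z-\lambda)^j)$ for $j=0,1,2$. For $k<K$, coordinate $k$ of $F_{j+1}$ is $\eta$ times coordinate $k+1$ of $F_j$. By (9), the last coordinates of $F_1$ and $F_2$ have modulus at most $\mathcal E=6R2^{-K}M$. Therefore
$$|F_1|\le\eta|F_0|+\mathcal E,\qquad|F_2|\le\eta|F_1|+\mathcal E,\tag{10}$$
$$|W(0)|\le|F_0|\le|W(0)|+|F_1|/\eta,\qquad|W'(0)|\le|F_1|.\tag{11}$$

**Step 3: a contour integral with mean zero.** Consider the one-form $\omega=|v|^{p-2}\operatorname{Im}(v^*dv)$ on $\mathbb C^{K+1}\setminus\{0\}$. Let $\Phi(u,v)$ be its integral over the segment from $u$ to $v$, taken to be zero if the segment contains the origin. Then $\Phi(\zeta u,\zeta v)=|\zeta|^p\Phi(u,v)$ for $\zeta\in\mathbb C$. Since a segment subtends an angle of at most $\pi$, also
$$|\Phi(u,v)|\le\pi\max(|u|,|v|)^p.$$

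For $\xi\in\{\phi,\psi\}$, let $\tau_\xi=1/(\lambda-\xi)$. The difference $\tau_\phi-\tau_\psi=(\psi-\phi)/(1-\phi\psi)$ is positive. For $s\in[0,1]$ and $\tau$ in the horizontal segment $[\tau_\psi,\tau_\phi]$, put
$$V(s,\tau)=F_0+(s\bar\lambda+\tau)F_1+s\bar\lambda\tau F_2.$$
The boundary of this surface consists of four segments, with corners
$$V(s,\tau_\xi)=\bar\lambda^s\tau_\xi F(z^s(z-\xi)),\qquad s\in\{0,1\}.$$
Let $I$ be the integral of $\omega$ over this boundary, oriented by the coordinates $(s,\operatorname{Re}\tau)$.

Each side integral is integrable, because $\mathbb E|X_0|^p<\infty$. The sides $s=0$ and $s=1$ cancel in expectation by stationarity. The sides $\tau=\tau_\phi$ and $\tau=\tau_\psi$ cancel in expectation by $n$-ambiguity, since $|\tau_\phi|=|\tau_\psi|$. Thus $\mathbb EI=0$.

**Step 4: a pointwise lower bound.** We claim that, if $c_1$ is small enough,
$$I\ge cp\,g(|F_0|,|F_1|)-Cp^{-1}g(|F_0|,\mathcal E).\tag{12}$$
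Choose $c_0\in(0,1)$ such that $|F_1|,|F_2|\le3c_0|F_0|$ implies $|V-F_0|\le|F_0|/2$, and require $\eta\le c_0$.

If $\mathcal E\ge c_0|F_0|$, then (10) gives $|F_j|\le C\mathcal E$ for $j=0,1,2$. Both $|I|$ and $g(|F_0|,|F_1|)$ are then at most $C\mathcal E^p\le Cg(|F_0|,\mathcal E)$, and (12) follows.

If $\mathcal E<c_0|F_0|$, then (10) gives $|V-F_0|\le|F_0|/2$, so Stokes' theorem applies. Differentiation yields
$$d\omega_v(a,b)=2|v|^{p-2}\operatorname{Im}(a^*b)-(2-p)|v|^{p-4}\operatorname{Im}\big(\overline{v^*a}\;v^*b\big).$$
By the Cauchy–Schwarz inequality,
$$|d\omega_v(a,b)|\le4|v|^{p-2}|a||b|,\qquad d\omega_v(\bar\lambda F_1,F_1)\ge p\,(\operatorname{Im}\lambda)\,|v|^{p-2}|F_1|^2.$$
Since $\partial_sV=\bar\lambda F_1+O(|F_2|)$ and $\partial_\tau V=F_1+O(|F_2|)$, we get
$$\begin{aligned}I&\ge|F_0|^{p-2}\big(cp|F_1|^2-C|F_2|(|F_1|+|F_2|)\big)\\&\ge|F_0|^{p-2}\big(\tfrac12cp|F_1|^2-Cp^{-1}|F_2|^2\big).\end{aligned}$$
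By (10), $|F_2|^2\le2c_1^2p^2|F_1|^2+2\mathcal E^2$. For small $c_1$, the first of these terms is absorbed by the positive term. Finally, $|F_0|^{p-2}|F_1|^2\ge g(|F_0|,|F_1|)$ and $|F_0|^{p-2}\mathcal E^2\le4g(|F_0|,\mathcal E)$. This proves (12).

**Step 5: conclusion.** We have $R\le CK/p$, so $6R2^{-K}\le1$ if $C_3$ is large. Taking expectations in (12) and using (5), (6) and (11), we obtain
$$J\le Cp^{-2}\,\mathbb Eg(|F_0|,|F_1|)\le Cp^{-4}\,\mathbb Eg(|W(0)|,\mathcal E)\le Cp^{-4}(6R2^{-K})^pR^4J.$$
The coefficient of $J$ on the right is at most
$$Cp^{-10}K^62^{-Kp}\le Cp^{-16}2^{-Kp/2}.$$
For large $C_3$, this is below one for all $p\in(0,2]$. Hence $J=0$, and $W'=0$ almost surely.

By stationarity and (8), $X[b_{(0,m)}D]=0$ almost surely for all $|m|\le R$. The polynomials $b_{(0,m)}$ span $P_{2R}$, which contains the constants. Therefore $X[D]=0$, and $X$ is a sinusoid. ∎
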